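# Distribution-Free Laws for the Error and Seed Variance of Nearest-to-Initialization Kernel Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks trained from different seeds disagree on many inputs, yet their true error rates are nearly identical unless the test distribution is shifted. We prove laws of this kind for a binary kernel classifier which starts from Gaussian weights and moves the shortest distance needed to fit $m$ independent examples. We assume that Gram matrices are almost surely invertible. The kernel, inputs and labels are otherwise arbitrary.

(1) For standard Gaussian initial weights, the true error equals the squared distance travelled divided by $m$, up to a root-mean-square error of $O(\sqrt{\varepsilon/m})$, where $\varepsilon$ is the mean error with $m-1$ examples. For Poisson sample sizes the two quantities obey an exact identity.

(2) In the same setting, the expected variance of the true error between seeds is $O(\varepsilon/m)$.

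(3) This protection is specific to the training distribution. For any two atomless distributions with a common labeling function and total variation distance $\tau$, training on one and testing on the other gives a worst-case variance over kernels of order $\tau^2+1/m$.

(4) For general Gaussian initializations and soft fitting, the generalization gap has variance $O(\kappa/m)$, where $\kappa$ is a mean condition number comparing the initialization and training kernels.

## 1 Introduction

Jordan (2024) separated two kinds of variation between runs of training. Accuracy on a finite test-set varies noticeably with the seed. Accuracy on the underlying distribution hardly varies at all: its standard deviation is about 0.03% for standard CIFAR-10 and ImageNet trainings. This *distribution-wise* variance is much larger for under-trained networks, and it reappears when converged networks are evaluated on shifted data. That work left the effect of shift unexplained.

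Generalization bounds do not account for these findings. They bound the error of each run from above, but do not say that two interpolating models with substantial error must have the *same* error. We ask three questions.

1. Is there a reason for different seeds to reach the same true error which does not depend on a model of the data?
2. How small is the resulting variance?
3. Why should this reason apply to the training distribution and not to others?

We answer them for the *nearest interpolator*, the binary kernel classifier closest to its random initialization among those which fit the training set. Assuming invertible Gram matrices, we obtain the following results. The first three concern standard Gaussian initial weights.

- The true error of a run can be read off from its weights, as $\mathrm{err}\approx\|w-w_0\|^2/m$. The approximation is two-sided and its leading constant is one. (Section 3.1)
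- The distance from a Gaussian point to a fixed set barely fluctuates. Hence the distribution-wise variance is $O(\varepsilon/m)$ for every $m\ge4$, with no dependence on dimension, spectrum, margin or label noise. (Section 3.2)
- No other distribution has such a guarantee. For every covariate shift between atomless, deterministically labeled distributions, some kernel turns the shift into a proportional standard deviation between runs. (Section 3.3)
- If the training set is only partly fitted, the generalization gap is still stable. This holds for general Gaussian initializations, at the cost of a condition number. (Section 4)

These results concern models which are linear in their trained parameters, including infinitely wide networks in the kernel regime. They do not cover feature learning or multiclass error.

### 1.1 Related work

Theisen et al. (2021) observed that the errors of uniformly sampled interpolating classifiers concentrate, and analyzed an equicorrelated example. Chen and El Alaoui (2026) study random interpolators in specific high-dimensional data models. Barbier et al. (2020) prove overlap concentration for regularized log-concave Gibbs measures. These works sample from a posterior, whereas we optimize from a random start. Eaton et al. (2026) bound the disagreement between independent runs. In our setting the disagreement may remain large.

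Distance from initialization has been used in upper bounds on error (Dziugaite and Roy, 2017; Nagarajan and Kolter, 2019), as has the norm of an interpolant (Liang and Recht, 2021). We are not aware of an earlier distribution-free result in which it determines the error from both sides.

Our proofs join two existing theories. In scenario optimization, the fraction of active constraints estimates the probability of violating a new one (Campi and Garatti, 2021, 2023; Garatti and Campi, 2022). Lemma 1, and the idea of comparing sample sizes used in Lemma 2, come from that work. Related Poisson identities appear in Zuyev (1999), Baldin and Reiß (2016), and Last and Molchanov (2022). In conic geometry, the squared length of a projected Gaussian is a chi-squared mixture whose degrees of freedom concentrate (Shapiro, 1985; Amelunxen et al., 2014; McCoy and Tropp, 2014). This is Lemma 3. Our starting point is that, for a randomly initialized classifier, both theories describe the same integer. Section 4 adapts the method by which Bellec and Zhang (2021) bound the variance of the Lasso's support size.

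Seed sensitivity on shifted data and on subgroups is documented by D'Amour et al. (2022) and Zhuang et al. (2022). Cohen-Wang et al. (2024) attribute dependence on initialization in logistic regression to inputs outside the training support. We show that it can also arise from a bounded reweighting of that support.

## 2 Setup

**Notation.** The training set $T=((x_i,y_i))_{i\le m}$ is sampled independently from a distribution $\mathcal D$ on $\mathcal X\times\{-1,1\}$. For a score function $f$, the true error is
$$\mathrm{err}(f)=P_{(x,y)\sim\mathcal D}\big(yf(x)<0\big).$$
We write $\mathrm{err}_T(f)$ for the training error and $\mathrm{err}_{\mathcal D'}(f)$ for the error on another distribution. Expectations are over both $T$ and the seed. Thus $\mathbb E\,\mathrm{Var}(\mathrm{err}(f)\mid T)$ is the distribution-wise variance between runs, averaged over training sets. We write $\varepsilon_m=\mathbb E\,\mathrm{err}(f)$ for the mean error with $m$ examples.

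**Training rule.** Let $\Theta$ be a positive semidefinite kernel on $\mathcal X$, with reproducing kernel norm $\|\cdot\|_\Theta$. The seed determines a jointly measurable Gaussian process $f_0$, independent of $T$.

**Definition 1.** The *nearest interpolator* is $f=f_0+g$, where $g$ minimizes $\|g\|_\Theta$ subject to $y_if(x_i)\ge0$ for all $i$. The *distance travelled* is $R=\|g\|_\Theta$. The initialization is *matched* if $f_0$ has mean zero and covariance $\Theta$.

For a model $f(x)=\langle w,\phi(x)\rangle$, matched initialization is simply $w_0\sim N(0,I)$, and $R=\|w-w_0\|$. The nearest interpolator is also the limit, as $\sigma\to\infty$, of the minimizer of
$$\tfrac12\|f-f_0\|_\Theta^2+\sum_i\log\big(1+\exp(-\sigma y_if(x_i))\big).$$
This is cross-entropy training anchored at the initialization, as in Pearce et al. (2020).

**Definition 2.** A kernel is in *general position* if its Gram matrix on any finite number of independent inputs from $\mathcal D$ is almost surely invertible.

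Every strictly positive definite kernel is in general position when the inputs are atomless. The upper bounds for a fixed $m$ use this property for at most $2m$ inputs, so they also apply to finite feature maps with that many independent directions.

## 3 The true error of the nearest interpolator

Throughout this section, $\Theta$ is in general position and the initialization is matched.

### 3.1 Can the error of a run be read off from its weights?

Training moves the weights further when the data are harder to fit. The following theorem gives the exact rate of exchange between distance and error (proof in Section A.1).

**Theorem 1.** *For the nearest interpolator with matched initialization, any kernel in general position, and any $m\ge4$,*
$$\mathbb E\,\frac{R^2}{m}=\varepsilon_{m-1},\qquad \mathbb E\left(\frac{R^2}{m}-\mathrm{err}(f)\right)^2\le\frac{100\,\varepsilon_{m-1}}{m}.\tag{1}$$
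*If the number of examples is instead Poisson with mean $m$, then for every $\theta<1/2$,*
$$\mathbb E\exp\Big(\theta R^2-m\,\mathrm{err}(f)\big((1-2\theta)^{-1/2}-1\big)\Big)=1.\tag{2}$$
*In that case, with $\bar\varepsilon=\mathbb E\,\mathrm{err}(f)$,*
$$\mathbb E\left(\frac{R^2}{m}-\mathrm{err}(f)\right)^2=\frac{3\bar\varepsilon}{m}.\tag{3}$$

Equations 2 and 3 have the same form for every kernel and distribution. A single run therefore estimates its own true error without held-out data. In the Poisson case, its mean squared error is about that of a test-set with $m/3$ examples when the error rate is small.

All of these statements are preserved by averaging. They remain true when $\Theta$ is itself drawn at random independently of $T$, as happens with random hidden layers.

### 3.2 Variance between seeds is small

Now fix the kernel and the training set. The distance $R$ is a 1-Lipschitz function of the initial weights, so its standard deviation is at most one. Theorem 1 says that $R$ is close to $\sqrt{m\,\mathrm{err}(f)}$. All runs should therefore have error near
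$$\Delta_T=\mathbb E[R^2\mid T]/m,$$
a number determined by the training labels and Gram matrix. This is the case (proof in Section A.2).

**Theorem 2.** *Under the assumptions of Theorem 1, for every $m\ge4$,*
$$\mathbb E\,\mathrm{Var}(\mathrm{err}(f)\mid T)\le\mathbb E\big(\mathrm{err}(f)-\Delta_T\big)^2\le\frac{120\,\varepsilon_{m-1}}{m}.\tag{4}$$
*There is a universal constant $c>0$ such that, for every $t>0$,*
$$P\big(|\mathrm{err}(f)-\Delta_T|\ge t\big)\le8\exp(-cmt^2).\tag{5}$$
*For a Poisson number of examples, the right side of Equation 4 can be replaced by $6\bar\varepsilon/m$.*

By a union bound, with probability $1-\delta$ all of $N$ runs on the same training set have true error within $O\big(\sqrt{\log(8N/\delta)/m}\big)$ of $\Delta_T$. Gaining a fixed amount by searching over seeds takes exponentially many runs.

The theorem also gives a formula for test-set variance. By Lemma 2 of Jordan (2024), the expected variance on $n$ test examples is the value predicted by independent errors, plus $1-1/n$ times the distribution-wise variance. For the nearest interpolator, that prediction is thus correct on average to within $120\,\varepsilon_{m-1}/m$.

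For a sense of scale, $\sqrt{\varepsilon/m}$ is about 0.11% for Jordan's CIFAR-10 training and 0.05% for the ImageNet training. The measured standard deviations are 0.033% and 0.034%. Those trainings lie outside our hypotheses, so the comparison is only suggestive.

### 3.3 Only the training distribution is protected

The distance travelled fixes the total probability of the error region. It says nothing about where that region lies. A seed may move errors from one part of the input space to another, and a shifted distribution will then register the change. The next theorem shows that this can happen for every shift (proof in Section A.3).

**Theorem 3.** *Let $\mathcal D$ and $\mathcal D'$ have atomless input distributions and the same deterministic labeling function. Let $\tau$ be their total variation distance. Train the nearest interpolator with matched initialization on $m\ge4$ examples from $\mathcal D$. Then*
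$$c\left(\tau^2+\frac1m\right)\le\sup_\Theta\ \mathbb E\,\mathrm{Var}\big(\mathrm{err}_{\mathcal D'}(f)\mid T\big)\le C\left(\tau^2+\frac1m\right),\tag{6}$$
*where $c,C>0$ are universal and the supremum is over kernels in general position.*

The kernel giving the lower bound depends on $\mathcal D$, $\mathcal D'$ and $m$. Taking $\tau=0$ shows that the order $1/m$ in Theorem 2 cannot be improved. More generally, the worst-case variance tends to zero if and only if $\mathcal D'=\mathcal D$.

The construction divides the inputs into two halves of equal probability. The difference between their error rates has variance bounded below by a universal constant, while their average has variance $O(1/m)$. This has two consequences. First, a shift with density ratio at most two can already produce constant variance. Second, errors on different examples can be strongly dependent, so Theorem 2 cannot be explained by independent errors.

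## 4 The effect of incomplete fitting and unmatched initialization

We now relax the training rule in two ways. First, we let $f$ minimize
$$\tfrac12\|f-f_0\|_\Theta^2+\lambda\sum_{i=1}^m\max\big(0,-y_if(x_i)\big),\qquad 0<\lambda\le\infty.\tag{7}$$
Small values of $\lambda$ leave the model near its initialization, and $\lambda=\infty$ means the nearest interpolator.

Second, we allow $f_0$ to have any mean and any covariance kernel $\Sigma$ in general position. The mean can represent a pretrained model. Distinct kernels arise when all layers of a wide network are trained: $\Theta$ is then the neural tangent kernel, and $\Sigma$ is the covariance at initialization (Jacot et al., 2018; Lee et al., 2019).

Let $\Sigma_T$ and $\Theta_T$ be the training Gram matrices. Let $\kappa_T$ be the ratio of the largest to the smallest eigenvalue of $\Sigma_T^{-1}\Theta_T$. We prove the following in Section A.4.

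**Theorem 4.** *If $\Theta$ and $\Sigma$ are in general position, then for every $\lambda\in(0,\infty]$ and $m\ge4$, the minimizer of Equation 7 satisfies*
$$\mathbb E\,\mathrm{Var}\big(\mathrm{err}(f)-\mathrm{err}_T(f)\mid T\big)\le\frac{170\,\mathbb E\kappa_T}{m}.\tag{8}$$

Only the relative conditioning of the two kernels enters. Each may be arbitrarily ill-conditioned by itself.

Partly fitted runs can differ in true quality. When $\mathbb E\kappa_T\ll m$, the theorem says that essentially all of this difference is visible in their training errors, and it disappears once those errors reach zero.

## 5 Discussion

For the nearest interpolator with matched initialization, agreement in true error between seeds has a geometric cause. The true error is approximately a squared distance from a Gaussian point to a convex cone, and such distances concentrate. The argument uses the test distribution only through the fact that the training examples were drawn from it. Theorem 3 shows that this fact cannot be dispensed with.

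The proofs rely on two properties of the training rule: inactive examples do not affect the solution, and the solution is a Lipschitz function of the initialization. Ordinary SGD on a deep network need not have either property. Whether some measure of distance travelled determines its true error remains open.

## References

- D. Amelunxen, M. Lotz, M. McCoy and J. Tropp (2014). Living on the edge: phase transitions in convex programs with random data. *Information and Inference*.
- N. Baldin and M. Reiß (2016). Unbiased estimation of the volume of a convex body. *Stochastic Processes and their Applications*.
- J. Barbier, D. Panchenko and M. Sáenz (2020). Strong replica symmetry for high-dimensional disordered log-concave Gibbs measures. arXiv:2009.12939.
- P. Bellec and C.-H. Zhang (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Annals of Statistics*.
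- M. Campi and S. Garatti (2021). A theory of the risk for optimization with relaxation and its application to support vector machines. *JMLR*.
- M. Campi and S. Garatti (2023). Compression, generalization and learning. *JMLR*.
- A. Chen and A. El Alaoui (2026). How abundant are good interpolators? arXiv:2606.06469.
- B. Cohen-Wang, J. Vendrow and A. Madry (2024). Ask your distribution shift if pre-training is right for you. Preprint.
- A. D'Amour et al. (2022). Underspecification presents challenges for credibility in modern machine learning. *JMLR*.
- G. K. Dziugaite and D. Roy (2017). Computing nonvacuous generalization bounds for deep (stochastic) neural networks with many more parameters than training data. *UAI*.
- E. Eaton et al. (2026). Model agreement via anchoring. arXiv:2602.23360.
- S. Garatti and M. Campi (2022). Risk and complexity in scenario optimization. *Mathematical Programming*.
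- A. Jacot, F. Gabriel and C. Hongler (2018). Neural tangent kernel: convergence and generalization in neural networks. *NeurIPS*.
- K. Jordan (2024). On the variance of neural network training with respect to test sets and distributions. *ICLR*. arXiv:2304.01910.
- G. Last and I. Molchanov (2022). Poisson hulls. arXiv:2212.02150.
- J. Lee et al. (2019). Wide neural networks of any depth evolve as linear models under gradient descent. *NeurIPS*.
- T. Liang and B. Recht (2021). Interpolating classifiers make few mistakes. arXiv:2101.11815.
- M. McCoy and J. Tropp (2014). From Steiner formulas for cones to concentration of intrinsic volumes. *Discrete & Computational Geometry*.
- V. Nagarajan and J. Z. Kolter (2019). Generalization in deep networks: the role of distance from initialization. arXiv:1901.01672.
- T. Pearce, F. Leibfried and A. Brintrup (2020). Uncertainty in neural networks: approximately Bayesian ensembling. *AISTATS*.
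- A. Shapiro (1985). Asymptotic distribution of test statistics in the analysis of moment structures under inequality constraints. *Biometrika*.
- R. Theisen, J. Klusowski and M. Mahoney (2021). Good classifiers are abundant in the interpolating regime. *AISTATS*.
- D. Zhuang, X. Zhang, S. Song and S. Hooker (2022). Randomness in neural network training: characterizing the impact of tooling. *MLSys*.
- S. Zuyev (1999). Stopping sets: Gamma-type results and hitting properties. *Advances in Applied Probability*.

## A Proofs

We use three standard facts about $\xi\sim N(0,I)$.

- The Poincaré inequality: $\mathrm{Var}\,F(\xi)\le\mathbb E|\nabla F(\xi)|^2$ for locally Lipschitz $F$.
- Concentration: $P(|F(\xi)-\mathbb EF(\xi)|\ge s)\le2\exp(-s^2/2)$ for 1-Lipschitz $F$.
- The second-order Stein identity (Bellec and Zhang, 2021): for a Lipschitz vector field $u$ with Jacobian $J$,
$$\mathbb E\big(\langle\xi,u(\xi)\rangle-\operatorname{tr}J\big)^2=\mathbb E|u(\xi)|^2+\mathbb E\operatorname{tr}(J^2).\tag{9}$$

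Write $Q_{ij}=y_iy_j\Theta(x_i,x_j)$ and $b_i=y_if_0(x_i)$. By convex duality, the solution of Equation 7 is
$$f=f_0+\sum_i\alpha_iy_i\Theta(x_i,\cdot),$$
where $\alpha$ minimizes $\frac12\alpha^\top Q\alpha+b^\top\alpha$ subject to $0\le\alpha_i\le\lambda$. Since $Q$ is invertible, $\alpha$ is unique. It is characterized by the following conditions on the margins $r=b+Q\alpha$:
$$\alpha_i=0\Rightarrow r_i\ge0,\qquad 0<\alpha_i<\lambda\Rightarrow r_i=0,\qquad\alpha_i=\lambda\Rightarrow r_i\le0.\tag{10}$$

Call an example *active* if $\alpha_i>0$, and let $k$ be the number of active examples. Set $p=\mathrm{err}(f)$ and $\hat p=k/m$. Lemmas 1 and 2 hold for every $\lambda$ and every initialization. When sample sizes are compared, $\lambda$ is held fixed.

**Lemma 1.** *There are finite measures $M_0,M_1,\dots$ on $[0,1]$, not depending on $m$, such that*
$$P(k=\ell,\ p\in dq)=\binom m\ell(1-q)^{m-\ell}M_\ell(dq).\tag{11}$$
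*Moreover, $\mathbb E\hat p=\varepsilon_{m-1}$.*

*Proof.* By Equation 10 and uniqueness, the active set equals $I$ exactly when two conditions hold:

- training on the examples in $I$ alone makes all of them active;
- the resulting classifier has nonnegative margin on every other training example.

In that case the two trainings give the same classifier.

Let $M_\ell(B)$ be the probability that training on $\ell$ examples makes all of them active and gives true error in $B$. Given the seed and the examples in $I$, the second condition has probability $(1-q)^{m-|I|}$, where $q$ is the true error of that classifier. Summing over $I$ gives Equation 11.

For the same reason, example $i$ is inactive exactly when the classifier trained without it has nonnegative margin on it. Hence $P(\alpha_i>0)=\varepsilon_{m-1}$. ∎

**Lemma 2.** *For $m\ge4$ and $t>0$,*
$$\sqrt{\mathbb E(p-\hat p)^2}\le9.5\sqrt{\varepsilon_{m-1}/m},\qquad P(|p-\hat p|\ge t)\le4\exp(-mt^2/4).$$

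*Proof.* Fix an integer $1\le j\le m/2$ and define
$$p_-=\frac k{m+j},\qquad p_+=\frac k{m-j},\qquad\rho_1=\left(\frac{1-p}{1-p_-}\right)^j,\qquad\rho_2=\left(\frac{1-p_+}{1-p}\right)^j,$$
except that $\rho_2=0$ when $p_+\ge1$. When $p_+<1$ we have $k<m$, so Equation 11 gives $p<1$ almost surely. The binomial coefficients satisfy
$$\frac{\binom{m+j}k}{\binom mk}=\prod_{i=1}^j\Big(1-\frac k{m+i}\Big)^{-1}\ge(1-p_-)^{-j},$$
and, when $p_+<1$,
$$\frac{\binom{m-j}k}{\binom mk}=\prod_{i=0}^{j-1}\Big(1-\frac k{m-i}\Big)\ge(1-p_+)^j.$$
Equation 11 has total mass one at sample sizes $m+j$ and $m-j$. Therefore
$$\mathbb E\rho_1\le1,\qquad\mathbb E\rho_2\le1.\tag{12}$$
Since $-\log(1-q)$ has derivative at least one, we also have
$$\rho_1\ge\exp\big(j(p_--p)\big)\ \text{ if }p<p_-,\qquad\rho_2\ge\exp\big(j(p-p_+)\big)\ \text{ if }p>p_+.\tag{13}$$

*The tail bound.* We may assume $t\le1$ and $mt\ge2$, since otherwise the bound is trivial. Take $j=\lfloor mt/2\rfloor$. If $\hat p-p\ge t$, then $p_--p\ge t-j/m\ge t/2$. If $p-\hat p\ge t$, then
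$$p-p_+=\frac{m(p-\hat p)-jp}{m-j}\ge t/2.$$
By Equations 12 and 13 and Markov's inequality, these events have total probability at most $2\exp(-jt/2)\le4\exp(-mt^2/4)$.

*The mean-square bound.* Take $j=\lfloor\sqrt m/2\rfloor$. Then $m/16\le j^2\le m/4$ and $p_+-p_-\le3\hat pj/m$. If $\hat p\le1/2$, then $p_+<1$, and Bernoulli's inequality gives
$$\rho_1\rho_2=\left(1-\frac{p_+-p_-}{1-p_-}\right)^j\ge1-\frac{6\hat pj^2}m\ge1-2\hat p.$$
The bound $\rho_1\rho_2\ge1-2\hat p$ is trivial if $\hat p>1/2$.

Put $v=j\cdot\operatorname{dist}(p,[p_-,p_+])$. If $v>0$, then $\rho=\max(\rho_1,\rho_2)\ge\exp(v)$, so
$$\rho_1+\rho_2\ge\rho+\rho^{-1}-2\hat p\ge2+v^2-2\hat p.$$
If $v=0$, then $\rho_1+\rho_2\ge2\sqrt{\rho_1\rho_2}\ge2-4\hat p$. In both cases $\rho_1+\rho_2\ge2+v^2-4\hat p$, and Equation 12 gives $\mathbb Ev^2\le4\mathbb E\hat p$.

Finally, $\hat p\in[p_-,p_+]$, so
$$|p-\hat p|\le\frac vj+p_+-p_-\le\frac{4v+1.5\hat p}{\sqrt m}.$$
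Take $L^2$ norms and use $\hat p^2\le\hat p$. ∎

**Lemma 3.** *Suppose the initialization is matched and $\lambda=\infty$. Given $T$, $k$ and $f$, the variable $R^2$ is chi-squared with $k$ degrees of freedom. Moreover, $\mathrm{Var}(k\mid T)\le2\,\mathbb E[k\mid T]$.*

*Proof.* Fix $T$. Let $v_i=y_i\Theta(x_i,\cdot)$, and let $V$ be their span with the kernel inner product. Gaussian conditioning gives $f_0=h_0+f_\perp$, where $h_0$ is a standard Gaussian vector in $V$, and $f_\perp$ is independent of $h_0$ and vanishes on the training inputs. Training leaves $f_\perp$ unchanged and projects $h_0$ onto the cone
$$K=\{h\in V:\langle h,v_i\rangle\ge0\text{ for all }i\}.$$

Let $P_I$ be the orthogonal projection onto the span of $(v_i)_{i\in I}$. By Equation 10, the active set is $I$ exactly when $-P_Ih_0$ has positive coefficients in this basis and $h_0-P_Ih_0\in K$. In that case
$$R=|P_Ih_0|,\qquad f=f_\perp+h_0-P_Ih_0.$$
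The first condition involves only the direction of $P_Ih_0$. The squared length of $P_Ih_0$ is chi-squared with $|I|$ degrees of freedom, and is independent jointly of that direction, of $h_0-P_Ih_0$, and of $f_\perp$. This proves the first claim.

Still conditioning on $T$, it follows that $\mathbb ER^2=\mathbb Ek$ and $\mathrm{Var}(R^2)=\mathrm{Var}(k)+2\mathbb Ek$. Since $R=\operatorname{dist}(h_0,K)$ is 1-Lipschitz, the Poincaré inequality gives $\mathrm{Var}(R^2)\le4\mathbb ER^2$. The second claim follows. ∎

### A.1 Theorem 1

By Lemma 3, $R^2-k$ has conditional mean zero and conditional variance $2k$ given $(k,p)$. For fixed or Poisson sample size, this gives
$$\mathbb ER^2=\mathbb Ek,\qquad\mathbb E(R^2-mp)^2=\mathbb E(k-mp)^2+2\,\mathbb Ek.\tag{14}$$
Equation 1 follows from Lemmas 1 and 2, since $9.5^2+2<100$.

For Poisson sample size, summing Equation 11 against the Poisson weights gives
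$$P(k=\ell,\ p\in dq)=\frac{m^\ell}{\ell!}\exp(-mq)\,M_\ell(dq).$$
This has total mass one for every positive mean. Comparing the means $m$ and $sm$ yields
$$\mathbb E\big[s^k\exp(-(s-1)mp)\big]=1\qquad(s>0).\tag{15}$$
By Lemma 3, $\mathbb E[\exp(\theta R^2)\mid k,p]=(1-2\theta)^{-k/2}$. Taking $s=(1-2\theta)^{-1/2}$ proves Equation 2.

Since $k$ is at most the Poisson sample size, it has all exponential moments. We may therefore differentiate Equation 15 twice in $\log s$ at $s=1$, obtaining
$$\mathbb Ek=m\bar\varepsilon,\qquad\mathbb E(k-mp)^2=m\bar\varepsilon.\tag{16}$$
Substituting into Equation 14 proves Equation 3. ∎

### A.2 Theorem 2

The first inequality in Equation 4 holds because $\Delta_T$ depends only on $T$. By Lemma 3, $\Delta_T=\mathbb E[\hat p\mid T]$ and $\mathbb E(\hat p-\Delta_T)^2\le2\mathbb E\hat p/m$. Hence
$$\sqrt{\mathbb E(p-\Delta_T)^2}\le\sqrt{\mathbb E(p-\hat p)^2}+\sqrt{2\mathbb E\hat p/m}.$$
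For fixed $m$, Lemma 2 gives the constant $(9.5+\sqrt2)^2<120$. For Poisson sample size, Equation 16 gives $(1+\sqrt2)^2<6$.

For the tail bound we may assume $t\le1$. Put $s=t/3$ and write
$$p-\Delta_T=(p-\hat p)+\frac{k-R^2}m+\frac{R^2-\mathbb E[R^2\mid T]}m.$$
We bound the probability that each term has absolute value at least $s$.

For the first term, Lemma 2 gives $4\exp(-ms^2/4)$.

For the second, the chi-squared law gives $\mathbb E[\exp(\theta(R^2-k))\mid k]\le\exp(2m\theta^2)$ when $|\theta|\le1/4$. Taking $\theta=\pm s/4$ gives $2\exp(-ms^2/8)$.

For the third, condition on $T$ and let $W=|R-\mathbb ER|$. Since $\mathbb ER\le\sqrt m$ and $\mathrm{Var}\,R\le1$,
$$|R^2-\mathbb ER^2|\le W(2\sqrt m+W)+1.$$
If $ms\ge2$ and $W\le s\sqrt m/6$, the right side is less than $ms$. Gaussian concentration therefore gives the bound $2\exp(-ms^2/72)$, which is trivial when $ms<2$.

Adding the three bounds proves Equation 5. ∎

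### A.3 Theorem 3

Every classifier satisfies $|\mathrm{err}_{\mathcal D'}(f)-\mathrm{err}(f)|\le\tau$. By Theorem 2, the variance in Equation 6 is at most $(\tau+11/\sqrt m)^2$. It remains to prove the lower bound.

**Coordinates.** Regard $\mathcal D$ and $\mathcal D'$ as measures on $\mathcal X$. We use Lyapunov's convexity theorem: given finitely many atomless finite measures and $q\in[0,1]$, every measurable set has a subset carrying the fraction $q$ of its mass under each of them.

Choose $H$ with $\mathcal D'(H)-\mathcal D(H)=\tau$. Apply the theorem to whichever of $H$ and its complement has $\mathcal D$-mass at least $1/2$. This gives a partition $\mathcal X=A_1\cup A_2$ with
$$\mathcal D(A_1)=\tfrac12,\qquad\beta:=\mathcal D'(A_1)-\tfrac12\ge\tau/2.$$
Repeated halving gives a measurable map to $[0,1]$ which is uniformly distributed on each part, under both measures.

Using this map, assign to each input three coordinates: its group $\gamma\in\{1,2\}$, a block $j\in\{1,\dots,m\}$, and a position $t\in[-2,-1]\cup[1,2]$. Under both distributions these coordinates are independent, and $j$ and $t$ are uniform.

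**The kernel.** For $M,\eta>0$, let $\Theta$ be the covariance of
$$f_0(x)=y(x)\big(a^0_\gamma+Mt\,w^0_j+\eta\,\zeta^0_{\gamma,j}(t)\big).$$
Here $a^0_1,a^0_2,w^0_1,\dots,w^0_m$ are standard Gaussians, the $\zeta^0_{\gamma,j}$ are centered Gaussian processes with covariance $\exp(-|t-t'|)$, and all are independent. The last term puts $\Theta$ in general position. Training changes $(a,w,\zeta)$ as little as possible, with the change in $\zeta$ measured in its kernel norm.

Let $e_1,e_2$ be the true errors within the two groups. Then
$$p=\tfrac12(e_1+e_2),\qquad\mathrm{err}_{\mathcal D'}(f)=p+\beta(e_1-e_2).$$
Exchanging the groups preserves the joint law of the training coordinates and the seed. It fixes $p$ and negates $e_1-e_2$, so their expected conditional covariance vanishes. Thus
$$\mathbb E\,\mathrm{Var}(\mathrm{err}_{\mathcal D'}(f)\mid T)=\mathbb E\,\mathrm{Var}(p\mid T)+\beta^2\,\mathbb E\,\mathrm{Var}(e_1-e_2\mid T).\tag{17}$$

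**The limiting classifier.** We let $\eta\to0$ and then $M\to\infty$, working on the event $G=\{a^0_1>0,\ a^0_2>0\}$.

Adding $O(\eta)$ to both coordinates of $a$ makes the solution for $\eta=0$ feasible for a small positive $\eta$. The optimal changes are therefore bounded as $\eta\to0$, and every limit point of $(a,w)$ is feasible and optimal for $\eta=0$. By uniqueness, the trained margins converge to those for $\eta=0$.

Now take $\eta=0$. Let $s_j$ be the sign of $w^0_j$, and call the half of block $j$ where $ts_j<0$ its *exposed* half. For positive $a$, define
$$\vartheta_j(a)=\min\{a_{\gamma_i}/|t_i|:\text{ training example }i\text{ lies in the exposed half of block }j\},$$
with $\min\emptyset=\infty$. Given $a$, the optimal $w_j$ is $s_j\min(|w^0_j|,\vartheta_j(a)/M)$. The remaining objective is
$$|a-a^0|^2+\sum_j\max\big(0,|w^0_j|-\vartheta_j(a)/M\big)^2.$$
Near $a^0$, this converges uniformly to $|a-a^0|^2$ plus a constant as $M\to\infty$. Because the full problem is convex, $a\to a^0$. Hence $Mw_j\to s_j\vartheta_j$, where $\vartheta_j=\vartheta_j(a^0)$.

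The limiting margin of a new example is $a^0_\gamma+ts_j\vartheta_j$, which is almost surely nonzero. By bounded convergence, in $L^2$ on $G$,
$$e_\gamma\longrightarrow\frac1{2m}\sum_{j=1}^mP_t\big(a^0_\gamma/|t|<\vartheta_j\big).\tag{18}$$
We bound both terms of Equation 17 using these limits.

**The difference between groups.** Let $E=\{a^0_1>2a^0_2>0\}$, which has probability $\arctan(1/2)/(2\pi)>0.07$. On $E$, every block contributes nonnegatively to $e_2-e_1$.

The exposed half of a given block contains exactly one training example with probability $\frac12(1-\frac1{2m})^{m-1}\ge\frac14$. If this example is in group 1, the probability in Equation 18 equals one for group 2 and has mean $1/2$ for group 1. If it is in group 2, that probability has mean $1/2$ for group 2 and equals zero for group 1. Hence
$$\mathbb E[e_2-e_1\mid E]\ge\tfrac1{16}.$$
On the mirror event $E'=\{a^0_2>2a^0_1>0\}$, the conditional mean is at most $-1/16$.

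For disjoint events of equal probability, any random variable $X$ satisfies
$$\mathrm{Var}\,X\ge\tfrac12P(E)\big(\mathbb E[X\mid E]-\mathbb E[X\mid E']\big)^2.$$
Apply this given $T$, and then use Jensen's inequality over $T$. In the limit, $\mathbb E\,\mathrm{Var}(e_1-e_2\mid T)$ is at least $0.07/128$.

**The overall error.** Condition on $T$ and on a value of $a^0$ in $G$. The limit of $p$ is $\frac1{2m}\sum_j\Phi(\vartheta_j)$, where $\Phi$ is the continuous distribution function of $a^0_\gamma/|t|$ under $\mathcal D$. The summands are independent, because each depends only on its own sign $s_j$.

For a block containing exactly one training example, the summand equals $1$ or $U=\Phi(a^0_{\gamma_i}/|t_i|)$ with equal probability. Over training sets, $U$ is uniform on $[0,1]$. The expected variance of the summand is therefore $\mathbb E(1-U)^2/4=1/12$.

The expected number of such blocks is $m(1-1/m)^{m-1}\ge m/3$, and $P(G)=1/4$. In the limit, $\mathbb E\,\mathrm{Var}(p\mid T)$ is thus at least
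$$\frac14\cdot\frac1{4m^2}\cdot\frac m3\cdot\frac1{12}=\frac1{576\,m}.$$

Both lower bounds use only conditional moments on $G$, which converge by Equation 18. They therefore hold with half their constants for some finite $M$ and some $\eta>0$. Equation 17 and $\beta\ge\tau/2$ complete the proof. ∎

### A.4 Theorem 4

Fix $T$, and let
$$F=\{i:0<\alpha_i<\lambda\},\qquad B=\{i:\alpha_i=\lambda\}.$$
The vector $b$ is Gaussian with invertible covariance $\Gamma_{ij}=y_iy_j\Sigma(x_i,x_j)$.

For each possible pair $(F,B)$, Equation 10 expresses $\alpha$ as an affine function of $b_F$. For $i\notin F$, the margin $r_i$ is then $b_i$ plus an affine function of $b_F$, so it is almost surely nonzero. Consequently, almost surely, $B$ is exactly the set of training errors and $(F,B)$ is locally constant in $b$. Since $k=|F|+|B|$,
$$\mathrm{err}(f)-\mathrm{err}_T(f)=(p-\hat p)+|F|/m.\tag{19}$$

Write $b=\mathbb Eb+\Gamma^{1/2}\xi$ with $\xi\sim N(0,I_m)$, and define
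$$u(\xi)=-\Gamma^{-1/2}Q(\alpha-\mathbb E\alpha).$$
This vector field is Lipschitz, because $\alpha$ is the projection of $-Q^{-1}b$ onto a convex set in the metric $Q$.

Let $Z$ be the matrix $(Q_{FF})^{-1}$ padded with zeros. Almost everywhere $\partial\alpha/\partial b=-Z$, so the Jacobian of $u$ is
$$J=L\,\Pi\,L^{-1},\qquad L=\Gamma^{-1/2}Q^{1/2},\qquad\Pi=Q^{1/2}ZQ^{1/2}.$$
The matrix $\Pi$ is an orthogonal projection of rank $|F|$. Therefore
$$\operatorname{tr}J=\operatorname{tr}(J^2)=|F|,\qquad\|J\|_{\mathrm{op}}\le\|L\|_{\mathrm{op}}\|L^{-1}\|_{\mathrm{op}}=\sqrt{\kappa_T}.$$

Since $u$ has mean zero, the Poincaré inequality gives $\mathbb E|u|^2\le\mathbb E\operatorname{tr}(J^\top J)\le\kappa_Tm$. Equation 9 then gives
$$\mathbb E\big(\langle\xi,u\rangle-|F|\big)^2\le2\kappa_Tm.$$
A second application of the Poincaré inequality gives
$$\mathrm{Var}\langle\xi,u\rangle\le\mathbb E|u+J^\top\xi|^2\le4\kappa_Tm.$$
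Together these imply $\mathrm{Var}(|F|\mid T)\le(2+\sqrt2)^2\kappa_Tm$.

Now average over $T$, and combine this bound with Equation 19 and Lemma 2:
$$\sqrt{\mathbb E\,\mathrm{Var}\big(\mathrm{err}(f)-\mathrm{err}_T(f)\mid T\big)}\le\frac{9.5+(2+\sqrt2)\sqrt{\mathbb E\kappa_T}}{\sqrt m}\le13\sqrt{\frac{\mathbb E\kappa_T}m}.$$
The last step uses $\kappa_T\ge1$. Squaring proves Equation 8. ∎
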